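\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks

\newcommand{\Sw}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\alg}{\textsc{SleepingMerge}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Minimax regret for combinatorial semi-bandits\\
with stochastic decision sets and adaptive losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that builds its actions from unreliable parts, such as network links
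or items in stock, faces a different decision set in every round. In this paper
we study this problem under semi-bandit feedback, with decision sets drawn from
an arbitrary unknown distribution and losses chosen by an adaptive adversary.
For actions that use at most $m$ out of $d$ components, we give an
oracle-efficient algorithm whose regret after $T$ rounds is at most
$3\sqrt{mdT}+O(d^{5/3}T^{1/3}\log^2T)$. This is the minimax rate, with no
logarithmic factor, once $T$ exceeds a polynomial in $d$. The leading constant
can be lowered to $2\sqrt2$, the value in the classical bound for a fixed and
known decision set. The leading term also adapts to the unknown distribution,
and we prove a matching lower bound in terms of the availability probabilities.
Our main technique is a merging update that turns the movement of the learner
into negative regret on every time scale. This negative regret pays for the
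errors made in estimating the distribution.
\end{abstract}

\section{Introduction}
In many sequential decision problems, the learner does not control which actions
it may take. A router must send each packet along links that are currently up,
and a shop must fill its display with goods that are currently in stock. In both
examples an action consists of at most $m$ out of $d$ components, and the
learner only finds out the losses of the components it has used. Failures of
different components can be strongly correlated, and their joint distribution is
rarely known.

\citet{KMB09} introduced the model of random availability and adversarial losses
for $m=1$. \citet{NV14} extended it to combinatorial decision sets. Their main
result is an efficient algorithm with regret $O((mdT)^{2/3}(\log d+1)^{1/3})$
under semi-bandit feedback, and they ask whether the rate $\sqrt T$ can be
reached efficiently. The natural target is the bound $2\sqrt{2mdT}$ of
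\citet{ABL14}, which holds for a fixed and known decision set and is optimal up
to its constant.

Later work has obtained the rate $\sqrt T$ with additional factors. For $m=1$,
\citet{SGV20} proved a bound of order $\sqrt{2^dT}$, and \citet{SZ23} improved
it to $\widetilde O(\sqrt{dT})$ against oblivious adversaries. For general $m$,
one can use algorithms for adversarial linear contextual bandits, which need
only the total loss of the chosen action. After rescaling the losses,
\citet{LWZ23} obtain $\widetilde O(md\sqrt T)$ in time $T^{\Omega(d)}$. The best
oracle-efficient guarantee that we know of in the literature is due to
\citet{EMOW25}. It is
$\widetilde O(m\min\{d^2\sqrt T,\sqrt{d^3T\log|\Sw|}\})$ against oblivious
adversaries, where $|\Sw|$ is the number of actions. Recently, \citet{BH26}
obtained near-optimal oracle-efficient bounds for contextual bandits with a
finite policy class, assuming oblivious losses and free samples of the contexts.

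In this paper, we show that the bound of \citet{ABL14} remains attainable, up to
lower-order terms, when the decision sets are random and their distribution is
unknown. We assume nothing about the structure of the sets, and the adversary
may react to all past sets and actions. The leading term of our bound is
$2\Gamma(\P)\sqrt{2T}$, where $\Gamma(\P)\le\sqrt{md}$ depends on the
distribution $\P$ and need not be known.

Our algorithm, called \alg, regularizes the \emph{average} action over the
decision sets seen in the past. Working with the averaged decision set is an
idea of \citet{HYF23} and \citet{EMOW25}. Its difficulty is that the average is
known only up to an error of order $\mathrm{poly}(d)/\sqrt T$, and paying this
error in every round spoils the leading term. Our main contribution is a way to
avoid this payment. We arrange that only the \emph{changes} of the error enter
the regret, up to small terms. The error changes only when the policy of the
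learner moves, and our update rule earns enough negative regret from each move
to cover the change.

\section{Background}
We use the model of \citet{NV14}, shown in Figure~\ref{fig:protocol}. The loss
vector $\ell_t$ may depend on everything that happened before round $t$. The set
$\Sw_t$ is independent of this history and of $\ell_t$. We write $\E_t$ for the
expectation given the history and $\ell_t$, and $\E_S$ for the expectation over
an independent set $S\sim\P$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{.93\textwidth}
\textbf{Parameters}: actions $\Sw\subseteq\{0,1\}^d$ with $\norm{v}_1\le m$ for
$v\in\Sw$, where $1\le m\le d$; horizon $T$; unknown distribution $\P$ over
nonempty subsets of $\Sw$.

\textbf{In each round $t=1,\dots,T$:}
\begin{enumerate}
\item The adversary fixes a hidden vector $\ell_t\in[0,1]^d$.
\item A set $\Sw_t\sim\P$ is drawn and shown to the learner.
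\item The learner plays $V_t\in\Sw_t$, loses $\ip{V_t}{\ell_t}$, and sees
$\ell_{t,i}$ whenever $V_{t,i}=1$.
\end{enumerate}
\end{minipage}}
\caption{Semi-bandit learning with stochastic decision sets.}
\label{fig:protocol}
\end{figure}

A \emph{policy} $\pi$ selects an action $\pi(S)\in S$ from every set $S$. The
\emph{regret} is
\[
R_T=\max_\pi\sum_{t=1}^T\E\bigl[\ip{V_t-\pi(\Sw_t)}{\ell_t}\bigr].
\]
Let $\D_t$ be the set of components used by some action in $\Sw_t$. Under
\emph{restricted} feedback, the learner sees $\ell_{t,i}$ for all $i\in\D_t$.
This is more informative than semi-bandit feedback, so our upper bounds apply to
it too.

The mean actions of randomized policies form the set
$\Omega=\{\E_S[x(S)]:x(S)\in\conv(S)\text{ for all }S\}$. We measure the
difficulty of $\P$ by
\[
\Gamma=\Gamma(\P)=\max_{x\in\Omega}\sum_{i=1}^d\sqrt{x_i}\;\le\;\sqrt{md}.
\]
An algorithm is \emph{oracle-efficient} if it runs in time polynomial in $d$ and
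$T$, given an oracle that minimizes linear functions over the sets observed so
far. Throughout, $\norm{\cdot}$ is the Euclidean norm, $\Lambda=\log(3T)$, and
$C$ is a universal constant that may change from line to line.

\section{Loss estimation from last observations}\label{sec:est}
Let $q_{t-1}=\E_t[V_t]$. Importance weighting would divide the observed losses
by the entries of this vector, but these depend on $\P$. Suppose that the
learner has only an approximation $y_{t-1}\in[0,1]^d$, with error
$e_{t-1}=q_{t-1}-y_{t-1}$. Dividing by $y_{t-1,i}$ then creates a bias
proportional to $e_{t-1,i}$, which can have the same sign for a long time.

We instead apply the weights to the changes in the observations. Let $c_{t,i}$
be the last loss of component $i$ observed by the end of round $t$, that is,
\[
c_{0,i}=0,\qquad c_{t,i}=c_{t-1,i}+V_{t,i}(\ell_{t,i}-c_{t-1,i}).
\]
For a parameter $\gamma\in(0,1/8]$, put $w_{t,i}=y_{t,i}+\gamma$ and define
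\begin{equation}\label{eq:est}
\hl_{t,i}=c_{t-1,i}+\frac{c_{t,i}-c_{t-1,i}-6\gamma}{w_{t-1,i}}.
\end{equation}
Note that $|\hl_{t,i}|\le(2+7\gamma)/w_{t-1,i}<3/w_{t-1,i}$. The bias of this
estimate is
\begin{equation}\label{eq:bias}
\E_t[\hl_{t,i}]-\ell_{t,i}
=\frac{(e_{t-1,i}-\gamma)(\ell_{t,i}-c_{t-1,i})-6\gamma}{w_{t-1,i}}.
\end{equation}
The error now multiplies $\ell_{t,i}-c_{t-1,i}$, and
$q_{t-1,i}(\ell_{t,i}-c_{t-1,i})$ is the expected increment of the bounded
sequence $c_{t,i}$. Summation by parts will therefore bound the total bias by
the changes of $e_t$ and $y_t$.

The ingredients of \eqref{eq:est} are known. Last observations are carried
forward in \citep{NV14} and serve as control variates in the path-length bounds
of \citet{WL18}. The shift in the denominator is the implicit exploration of
\citet{KNVM14}, and the optimistic correction goes back to \citet{ACFS02}. Here
we use them to make the estimate robust to wrong importance weights.

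\section{The algorithm \& its analysis}
We first describe \alg, then present the three lemmas behind its analysis, and
then combine them into the regret bound.

\subsection{Algorithm for semi-bandit feedback}
The algorithm has one parameter $\delta\in(0,1/4]$. For an integer $N\ge1$, let
\[
\gamma(N)=\delta\sqrt{\frac m{dN}}
+\frac{C_1\Lambda^2}{\delta^4}\Bigl(\frac dN\Bigr)^{2/3},
\]
where $C_1\ge1$ is a universal constant fixed in Appendix~\ref{app:prelim}. Set
$N_0=T$. As long as $\gamma(N_j)\le1/8$, set $N_{j+1}=\lceil\delta^2N_j\rceil$
and call the rounds $N_{j+1}+1,\dots,N_j$ a \emph{phase}. The condition
$\gamma(N_j)\le1/8$ implies $N_j\ge d\delta^{-6}$, and hence
\begin{equation}\label{eq:phases}
N_{j+1}\le2\delta^2N_j\le N_j/8.
\end{equation}
Let $J$ be the first index with $\gamma(N_J)>1/8$. In rounds $1,\dots,N_J$, the
learner plays arbitrary available actions.

Now consider the phase that ends in round $N$. The learner stores the
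$n=\lceil\delta^2N\rceil$ earlier decision sets, which we call $S^1,\dots,S^n$,
and resets everything else. We renumber the rounds of the phase as
$t=1,\dots,L$, where $L=N-n$. The parameters of the phase are
\[
\gamma=\gamma(N),\quad \eta=\sqrt{\frac2N},\quad
\tau=\Bigl(\frac{\gamma^2}{\eta}\Bigr)^{2/3},\quad
\sigma=\frac{d\gamma N}{m},\quad K=\lceil\log_2N\rceil,\quad
p=\frac{\delta}{K+1}.
\]

\paragraph{Policies.}
Each $\lambda\in\R^d$ defines a randomized policy, with a true and an empirical
mean action:
\[
x(S;\lambda)=\argmin_{x\in\conv(S)}
\Bigl\{\ip x\lambda+\frac\sigma2\norm x^2\Bigr\},\qquad
q(\lambda)=\E_S[x(S;\lambda)],\qquad
\hat q(\lambda)=\frac1n\sum_{j=1}^nx(S^j;\lambda).
\]
We write $e(\lambda)=q(\lambda)-\hat q(\lambda)$. To choose $\lambda$, we use a
shifted version of the square-root regularizer of \citep{AB09,ABL14},
\[
\psi(y)=-\frac2\eta\sum_{i=1}^d\bigl(\sqrt{y_i+\tau}-\sqrt\tau\bigr).
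\]
Given a \emph{state} $A\in\R^d$, minimize the strongly convex function
\begin{equation}\label{eq:program}
\frac1n\sum_{j=1}^n\Bigl(\ip{x^j}{A}+\frac\sigma2\norm{x^j}^2\Bigr)
+\psi\Bigl(\frac1n\sum_{j=1}^nx^j\Bigr)
\end{equation}
over $x^j\in\conv(S^j)$. Let $y_A$ be the average of the optimal $x^j$, and put
\[
\theta_A=\nabla\psi(y_A),\qquad\lambda_A=A+\theta_A,\qquad
q_A=q(\lambda_A),\qquad e_A=e(\lambda_A).
\]
The optimality conditions of \eqref{eq:program} say that
$x^j=x(S^j;\lambda_A)$. Thus $y_A=\hat q(\lambda_A)$ and $e_A=q_A-y_A$. We
abbreviate the subscript $A_t$ to $t$.

\paragraph{The merging update.}
Start from $A_0=0$. In round $t$, draw $V_t\in\Sw_t$ with mean
$x(\Sw_t;\lambda_{t-1})$, so that $\E_t[V_t]=q_{t-1}$. Compute $\hl_t$ by
\eqref{eq:est}. With $\mathcal K_t=\{k\in\{0,\dots,K\}:2^k\text{ divides }t\}$,
set
\begin{equation}\label{eq:merge}
B_t=A_{t-1}+\frac{\hl_t}{1-\delta},\qquad
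A_t=\frac{(1-\delta)B_t+p\sum_{k\in\mathcal K_t}A_{t-2^k}}
{1-\delta+p|\mathcal K_t|}.
\end{equation}
In words, the learner takes a slightly too long step. It then merges the result
with the starting states of all dyadic blocks of rounds that have just ended.
Appendix~\ref{app:oracle} gives an oracle-efficient implementation.

\subsection{Tools of analysis}
The first lemma controls the error and its increments for all policies at once,
so it does not matter that the adversary knows the stored sets. Uniform
convergence is used for a similar purpose in \citep{LWZ23,EMOW25}. Define
\[
\rho_i(\lambda,\lambda')
=\sqrt{\E_S\bigl[(x_i(S;\lambda)-x_i(S;\lambda'))^2\bigr]}.
\]

\begin{lemma}\label{lem:conc}
Let $\eps^2=C_0d\Lambda/(\delta^2N)$, where $C_0\ge2$ is a large enough
universal constant. With probability at least $1-1/N$ over the stored sets, for
all $\lambda,\lambda'\in[-5N^2,5N^2]^d$ and all $i$,
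\[
|e_i(\lambda)|\le\eps\sqrt{\hat q_i(\lambda)+\eps^2},\qquad
|e_i(\lambda)-e_i(\lambda')|\le\eps\rho_i(\lambda,\lambda')+\eps^2.
\]
\end{lemma}

We call the stored sets \emph{good} if these inequalities hold. To measure the
movement of the learner, consider the concave function
\[
g(\lambda)=\E_S\Bigl[\min_{x\in\conv(S)}\ip x\lambda
+\frac\sigma2\norm x^2\Bigr].
\]
Since the minimizer is unique, $\nabla g=q$. Define the nonnegative divergences
\begin{align*}
\Delta^g(\lambda,\lambda')
&=g(\lambda)+\ip{q(\lambda)}{\lambda'-\lambda}-g(\lambda'),\\
\Delta^\psi(A,B)&=\psi(y_A)-\psi(y_B)-\ip{\theta_B}{y_A-y_B},\\
\Delta(A,B)&=\Delta^g(\lambda_A,\lambda_B)+\Delta^\psi(A,B).
\end{align*}
For the analysis, continue \eqref{eq:merge} until time $M=2^K$, with $\hl_t=0$
for $t>L$. Put
\[
G=\sum_{t=1}^M\sum_{k\in\mathcal K_t}\Delta(A_t,A_{t-2^k}),\qquad
Q_t=\eta\sum_{i=1}^d(y_{t-1,i}+\tau)^{3/2}\,\hl_{t,i}^{\,2},\qquad
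\Err=d\gamma N.
\]
Here $G$ is the total movement on all time scales, $Q_t$ is the usual variance
term, and $\Err$ is the size of our error terms. Fix a policy $\pi$ and let
$u=\E_S[\pi(S)]$.

The next lemma is the main step. It bounds the regret of the \emph{true} mean
actions, although the algorithm only knows the empirical ones.

\begin{lemma}\label{lem:merge}
If the stored sets are good, then every sequence of vectors with
$|\hl_{t,i}|\le3/w_{t-1,i}$ satisfies
\[
\sum_{t=1}^L\ip{q_{t-1}-u}{\hl_t}
\le\frac{2\Gamma}\eta+(1+C\delta)\sum_{t=1}^LQ_t-\frac p2G+C\Err.
\]
\end{lemma}

The negative term comes from Jensen's inequality, because merging states
increases a nearly concave potential. Profiting from trends in the losses is an
idea that appears in \citep{EKMW08,KP11}, and our lagged differences resemble
the multipliers of \citet{ZF68}. The proof compares the errors with $G$ through
the dyadic telescoping used in the sewing lemma \citep{FP06}. The negative term
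that is left over pays for the bias of the loss estimates.

\begin{lemma}\label{lem:est}
Conditionally on any history before the phase for which the stored sets are
good, the estimates \eqref{eq:est} satisfy
\[
\E\sum_{t=1}^L\ip{q_{t-1}-u}{\ell_t-\hl_t}\le\frac p2\E[G]+15\Err
\qquad\text{and}\qquad
\E\sum_{t=1}^LQ_t\le\eta N\Gamma+C\Err.
\]
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:prelim}, \ref{app:merge}
and~\ref{app:est}.

\subsection{Regret bounds}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every distribution $\P$, every adaptive adversary and every
$\delta\in(0,1/4]$, the regret of \alg{} under semi-bandit feedback satisfies
\[
R_T\le2\,\Gamma(\P)\sqrt{2T}
+C\Bigl(\delta\sqrt{mdT}+\delta^{-4}d^{5/3}T^{1/3}\log^2(3T)\Bigr).
\]
\end{theorem}

\begin{proof}
Consider one phase. Since $\Sw_t$ is independent of the history and of $\ell_t$,
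we have $\E_t\ip{V_t-\pi(\Sw_t)}{\ell_t}=\ip{q_{t-1}-u}{\ell_t}$. If the stored
sets are good, we add the bounds of Lemmas~\ref{lem:merge} and~\ref{lem:est}.
The terms containing $G$ cancel, and $\delta\Gamma\sqrt N\le\Err$. So the
expected regret in the phase is at most
\[
\frac{2\Gamma}\eta+\eta N\Gamma+C\Err=2\Gamma\sqrt{2N}+C\Err.
\]
The event that the stored sets are not good contributes at most
$mN/N\le\Err$. The first $N_J$ rounds cost at most $mN_J\le8d\gamma(N_J)N_J$.
Altogether,
\[
R_T\le\sum_{j=0}^J\Bigl(2\Gamma\sqrt{2N_j}+C\delta\sqrt{mdN_j}
+C\delta^{-4}d^{5/3}N_j^{1/3}\Lambda^2\Bigr).
\]
By \eqref{eq:phases}, the $N_j$ decrease geometrically and
$\sum_{j\ge1}\sqrt{N_j}\le3\delta\sqrt T$. The claim follows from
$\Gamma\le\sqrt{md}$.
\end{proof}

We consider two ways of tuning $\delta$. The first gives a worst-case bound.

\begin{corollary}\label{cor:worst}
If $\delta$ is a small enough universal constant, then
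\[
R_T\le2.9\sqrt{mdT}+Cd^{5/3}T^{1/3}\log^2(3T).
\]
In particular, $R_T\le3\sqrt{mdT}$ whenever $T\ge Cd^7m^{-3}\log^{12}(3T)$.
\end{corollary}

This follows from $\Gamma\le\sqrt{md}$ and $2\sqrt2<2.9$. The second tuning
makes all terms except the first one $o(\sqrt T)$, and follows by substitution.

\begin{corollary}\label{cor:dist}
Setting $\delta=\min\{1/4,T^{-1/30}\}$ gives
\[
R_T\le2\,\Gamma(\P)\sqrt{2T}+Cd^{5/3}T^{7/15}\log^2(3T).
\]
\end{corollary}

The leading term is small when many components are rarely available. If
$\mathbb P[i\in\D_t]\le a_i$ for all $i$, then $\Gamma(\P)$ is at most
\[
\Gamma(a,m)=\max\Bigl\{\sum_i\sqrt{x_i}:\ 0\le x_i\le a_i,\
\sum_ix_i\le m\Bigr\}.
\]
For example, $a_i=i^{-2}$ gives $\Gamma(a,m)\le1+\log d$. The next theorem,
proved in Appendix~\ref{app:lower}, shows that this is the right dependence on
the availabilities.

\begin{theorem}\label{thm:lower}
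Let $\Sw=\{v\in\{0,1\}^d:\norm v_1\le m\}$. For every $a\in[0,1]^d$ there is a
distribution $\P$ with $\mathbb P[i\in\D_t]\le a_i$ for all $i$ and the
following property. For every $T$ and every learner, even one that knows $\P$
and receives restricted feedback, some oblivious adversary forces
\[
R_T\ge\frac{\Gamma(a,m)-1}{64}\sqrt T-\frac d{512}.
\]
\end{theorem}

Suppose that $\Gamma(a,m)\ge\sqrt2$ and that $T$ exceeds a fixed polynomial in
$d$. Then the minimax regret over distributions with availabilities at most $a$
is $\Theta(\Gamma(a,m)\sqrt T)$. Taking $a=(1,\dots,1)$ gives
$\Theta(\sqrt{mdT})$ for all $d\ge2$. These rates are the same for semi-bandit
and restricted feedback, for known and unknown $\P$, and for oblivious and
adaptive adversaries. In this range of $T$, we thus also improve the bound
$O(m\sqrt{dT\log d})$ of \citep{NV14} for restricted feedback.

Our results have three limitations. First, they are tight only for long
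horizons. Up to logarithmic factors, Corollary~\ref{cor:worst} is at least as
good as the bound of \citep{EMOW25} for $T\ge d$, and as the semi-bandit bound
of \citep{NV14} for $T\ge d^3/m^2$. For $m=1$, oblivious losses and moderate
$T$, the bound of \citep{SZ23} is better. We leave open whether $O(\sqrt{mdT})$
is attainable for all $T$ and arbitrary decision sets. Second, we do not claim
that the constant $2\sqrt2$ is optimal. Third, \alg{} stores past decision sets
and makes many more oracle calls than the algorithm of \citep{NV14}.

\appendix

\section{Proof of Lemma~\ref{lem:conc} and its consequences}\label{app:prelim}
In a phase we have $d\le N$ and $\gamma\ge1/N$, so $\sigma\ge1$. The point
$x(S;\lambda)$ is the Euclidean projection of $-\lambda/\sigma$ onto $\conv(S)$,
and is thus $1$-Lipschitz in $\lambda$. Cover $[-5N^2,5N^2]^d$ by a grid with
spacing $N^{-3}$. The grid has at most $(11N^5)^d$ points, and every point of
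the cube is within distance $N^{-2}$ of it.

By Bernstein's inequality, the mean of $n$ independent copies of a variable in
$[-1,1]$ with variance at most $v$ is within $\sqrt{2vs/n}+2s/n$ of its
expectation, except with probability $2\exp(-s)$. Apply this with $s=Cd\Lambda$
to $x_i(S;\lambda)$, taking $v=q_i(\lambda)$, and to
$x_i(S;\lambda)-x_i(S;\lambda')$, taking $v=\rho_i(\lambda,\lambda')^2$. A union
bound over $i$ and all pairs of grid points shows that, with probability at
least $1-1/N$,
\[
|e_i(\lambda)|\le\eps_1\sqrt{q_i(\lambda)}+\eps_1^2,\qquad
|e_i(\lambda)-e_i(\lambda')|\le\eps_1\rho_i(\lambda,\lambda')+\eps_1^2,
\]
where $\eps_1^2=Cd\Lambda/n\ge1/N$. Rounding to the grid changes $e_i$, $q_i$
and $\rho_i$ by at most $2N^{-2}$. So both inequalities extend to the cube after
enlarging $C$. Finally, $\sqrt{q_i}\le\sqrt{\hat q_i}+\sqrt{|e_i|}$ and
$\eps_1\sqrt{|e_i|}\le(|e_i|+\eps_1^2)/2$ give
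$|e_i|\le2\eps_1\sqrt{\hat q_i}+3\eps_1^2$. Since $n\ge\delta^2N$, we can choose
$C_0$ so that $\eps\ge3\eps_1$. This proves the lemma, with $C_0$ independent of
$C_1$. \qed

\paragraph{Relations between the parameters.}
Define
\[
\nu=\gamma^2/\eps^2,\qquad\kappa=\eps^4/\gamma^3=\eps\nu^{-3/2}.
\]
We have $\kappa\le C_0^2\delta^8/(C_1^3\Lambda^4)$ and
$\delta/(2\Lambda)\le p\le\delta$. Fix $C_1$ by $C_1^3=16^4C_0^2$. Using
$\eps^2=\gamma\sqrt{\kappa\gamma}$, we obtain
\begin{equation}\label{eq:par}
\kappa\le\Bigl(\frac{\delta p}8\Bigr)^4,\qquad
\eta^2\le\eps^2\le\Bigl(\frac{\delta p}8\Bigr)^2\gamma,\qquad
\gamma\le\min\{\nu,\tau\},\qquad\sigma\gamma\ge\delta^2.
\end{equation}
We also have $\eta\tau^{3/2}=\gamma^2$. Each of $\delta\Gamma\sqrt N$,
$d\eps\sqrt N$ and $d$ is at most $\Err$, where we use
$\eps\sqrt N\le\eps^2N\le\gamma N$.

\paragraph{Bounds at a single state.}
In the rest of Appendices~\ref{app:prelim}--\ref{app:est}, the stored sets are
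good and $|\hl_{t,i}|\le3/w_{t-1,i}$. The letters $A,B$ denote any of the states
$A_t,B_t$. Each of the at most $N$ nonzero steps in \eqref{eq:merge} has entries
at most $4/\gamma\le4N$ in absolute value, and merging takes convex
combinations. Hence $\norm A_\infty\le4N^2$. Moreover,
$\norm{\theta_A}_\infty\le1/(\eta\sqrt\tau)\le N$. So Lemma~\ref{lem:conc}
applies to all the vectors $\lambda_A$ and to the segments between them.

Let $y,q,e$ be the $i$-th coordinates of $y_A,q_A,e_A$, and let $w=y+\gamma$.
Lemma~\ref{lem:conc} and \eqref{eq:par} give
\begin{equation}\label{eq:point}
|e|\le\eps\sqrt w\le\delta w,\qquad q\le(1+\delta)w.
\end{equation}
They also give $\sqrt{y+\eps^2}-\sqrt{q+\eps^2}\le|e|/\sqrt{y+\eps^2}\le\eps$.
Since $q_A\in\Omega$, it follows that
\begin{equation}\label{eq:sum}
\sum_i\sqrt{y_{A,i}+\eps^2}\le\Gamma+2d\eps,\qquad
|\ip{e_A}{\theta_B}|\le\frac{\eps(\Gamma+2d\eps)}{\eta\sqrt\tau}\le3\Err.
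\end{equation}

\paragraph{Bounds on increments.}
Write $\alpha_i=\sqrt{y_{A,i}+\tau}$ and $\beta_i=\sqrt{y_{B,i}+\tau}$. Then
$\theta_{A,i}=-1/(\eta\alpha_i)$, and direct calculation shows that
\begin{equation}\label{eq:breg}
\Delta^\psi(A,B)=\sum_i\Delta^\psi_i,\qquad
\Delta^\psi_i=\frac{(\alpha_i-\beta_i)^2}{\eta\beta_i}
\ge\frac{(\sqrt{\alpha_i}-\sqrt{\beta_i})^2}{\eta}.
\end{equation}
As $(\theta_{A,i}-\theta_{B,i})^2=\Delta^\psi_i/(\eta\alpha_i^2\beta_i)$ and
$\eta\alpha_i^2\beta_i\ge\gamma^2$, we get
\begin{equation}\label{eq:theta}
\norm{\theta_A-\theta_B}^2\le\Delta^\psi(A,B)/\gamma^2.
\end{equation}
Next, $\Delta^g(\lambda,\lambda')$ is the expected suboptimality of
$x(S;\lambda)$ in the $\sigma$-strongly convex problem that defines
$x(S;\lambda')$. Therefore
\begin{equation}\label{eq:rho}
\sum_i\rho_i(\lambda,\lambda')^2\le2\Delta^g(\lambda,\lambda')/\sigma.
\end{equation}
Together with Lemma~\ref{lem:conc} and \eqref{eq:par}, this yields
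\begin{equation}\label{eq:einc}
\norm{e(\lambda)-e(\lambda')}^2
\le\frac{4\eps^2}\sigma\Delta^g(\lambda,\lambda')+2d\kappa\gamma^3
\le\Bigl(\frac{p\gamma}4\Bigr)^2\bigl(\Delta^g(\lambda,\lambda')+d\gamma\bigr).
\end{equation}

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
\paragraph{Step 1: the potential.}
Let $W(A)=g(\lambda_A)-\ip{y_A}{\theta_A}+\psi(y_A)$ and $W_t=W(A_t)$. Expanding
the definitions gives the identity
\begin{equation}\label{eq:id}
W(B)-W(A)=\ip{q_A}{B-A}+\ip{e_A}{\theta_B-\theta_A}-\Delta(A,B).
\end{equation}
Taking $x=\pi(S)$ in the definition of $g$ shows that
$g(\lambda)\le\ip u\lambda+\sigma m/2$. By convexity,
$\psi(y_A)+\ip{\theta_A}{u-y_A}\le\psi(u)\le0$. Hence $W(A)\le\ip uA+\Err/2$. On
the other hand, $g(\lambda)\ge\ip{q(\lambda)}\lambda$ and $\lambda_0=\theta_0$,
so \eqref{eq:sum} gives
\[
W_0\ge\ip{e_0}{\theta_0}-\frac2\eta\sum_i\sqrt{y_{0,i}}
\ge-\frac{2\Gamma}\eta-C\Err.
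\]
The update \eqref{eq:merge} can be written as
\[
(1-\delta)(A_t-A_{t-1})+p\sum_{k\in\mathcal K_t}(A_t-A_{t-2^k})=\hl_t.
\]
When we sum over $t\le M$, each level $k$ telescopes. Since
$1-\delta+p(K+1)=1$, we get $A_M=\sum_t\hl_t$. Consequently,
\begin{equation}\label{eq:range}
W_M-W_0\le\sum_t\ip u{\hl_t}+\frac{2\Gamma}\eta+C\Err.
\end{equation}

\paragraph{Step 2: the gain from merging.}
Let $s_t=\Delta(A_{t-1},B_t)$. By \eqref{eq:id},
\[
(1-\delta)\bigl(W(B_t)-W_{t-1}\bigr)=\ip{q_{t-1}}{\hl_t}
+(1-\delta)\bigl(\ip{e_{t-1}}{\theta_{B_t}-\theta_{t-1}}-s_t\bigr).
\]
Now apply \eqref{eq:id} with $A=A_t$ and with $B$ equal to each of the merged
states, and add the results with their weights. The terms containing $q_t$
cancel, because $A_t$ is the weighted average of these states. Dropping
$\Delta(A_t,B_t)\ge0$, we find
\begin{multline*}
(1-\delta)\bigl(W_t-W(B_t)\bigr)+p\sum_{k\in\mathcal K_t}(W_t-W_{t-2^k})\\
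\ge(1-\delta)\ip{e_t}{\theta_t-\theta_{B_t}}
+p\sum_{k\in\mathcal K_t}
\bigl(\ip{e_t}{\theta_t-\theta_{t-2^k}}+\Delta(A_t,A_{t-2^k})\bigr).
\end{multline*}
Add the last two displays and sum over $t\le M$. The left-hand sides telescope
as in Step~1, so
\begin{equation}\label{eq:gain}
W_M-W_0\ge\sum_t\ip{q_{t-1}}{\hl_t}+pG-(1-\delta)(X+Y)
+(1-\delta)I_0+p\sum_{k=0}^KI_k,
\end{equation}
where
\[
X=\sum_ts_t,\qquad
Y=\sum_t\ip{e_t-e_{t-1}}{\theta_{B_t}-\theta_{t-1}},\qquad
I_k=\sum_{t:\,k\in\mathcal K_t}\ip{e_t}{\theta_t-\theta_{t-2^k}}.
\]

\paragraph{Step 3: the error terms.}
There are fewer than $2M\le4N$ dyadic blocks. By \eqref{eq:einc} and
\eqref{eq:theta},
\[
\sum_t\sum_{k\in\mathcal K_t}\norm{e_t-e_{t-2^k}}^2
\le\Bigl(\frac{p\gamma}4\Bigr)^2(G+4\Err),\qquad
\sum_t\sum_{k\in\mathcal K_t}\norm{\theta_t-\theta_{t-2^k}}^2
\le\frac G{\gamma^2}.
\]
A block of length $2^{k+1}$ with endpoints $t_1<t_3$ and midpoint $t_2$
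contributes
\[
\ip{e_{t_3}}{\theta_{t_3}-\theta_{t_1}}
-\ip{e_{t_2}}{\theta_{t_2}-\theta_{t_1}}
-\ip{e_{t_3}}{\theta_{t_3}-\theta_{t_2}}
=\ip{e_{t_3}-e_{t_2}}{\theta_{t_2}-\theta_{t_1}}
\]
to $I_{k+1}-I_k$. Every block is a half of at most one other block. So the
Cauchy--Schwarz inequality, applied across all levels, gives for every $k$
\[
|I_k-I_K|\le\frac p4\sqrt{(G+4\Err)G}\le\frac p4(G+2\Err).
\]
By \eqref{eq:sum}, $|I_K|=|\ip{e_M}{\theta_M-\theta_0}|\le6\Err$. Similarly,
$\sum_t\norm{\theta_{B_t}-\theta_{t-1}}^2\le X/\gamma^2$ gives
\[
|Y|\le\frac p4\sqrt{(G+4\Err)X}\le\frac p8(G+4\Err+X).
\]
The weights of the $I_k$ in \eqref{eq:gain} sum to one, and
$1-\delta+p/8\le1$. Combining \eqref{eq:range} and \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:almost}
\sum_t\ip{q_{t-1}-u}{\hl_t}\le\frac{2\Gamma}\eta+X-\frac{5p}8G+C\Err.
\end{equation}

\paragraph{Step 4: stability.}
We have $s_t=0$ for $t>L$, so it remains to show that
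$s_t\le(1+C\delta)Q_t+d\gamma$ for $t\le L$. Write $A=A_{t-1}$, $B=B_t$ and
$z=B-A=\hl_t/(1-\delta)$. Let $\hat\Delta^g$ be defined like $\Delta^g$, but for
the empirical distribution of the stored sets, and let
$\hat s=\hat\Delta^g(\lambda_A,\lambda_B)+\Delta^\psi(A,B)$. Adding each
divergence to its reverse gives
\[
\hat s+\hat\Delta^g(\lambda_B,\lambda_A)+\Delta^\psi(B,A)
=\ip{y_A-y_B}{\lambda_B-\lambda_A}+\ip{y_B-y_A}{\theta_B-\theta_A}
=\ip{y_A-y_B}z.
\]
With $\alpha_i,\beta_i$ as in \eqref{eq:breg}, it follows that
\[
\hat s\le\sum_i\Bigl(z_i(\alpha_i^2-\beta_i^2)
-\frac{(\beta_i-\alpha_i)^2}{\eta\alpha_i}\Bigr).
\]
Since $|z_i|\le4/(y_{A,i}+\gamma)$ and $\tau\ge\gamma$, \eqref{eq:par} gives
$\eta\alpha_i|z_i|\le4\eta\sqrt\tau/\gamma=4(\eta^2/\gamma)^{1/3}\le\delta$. So
each summand is a concave quadratic in $\beta_i$, with maximum
$\eta\alpha_i^3z_i^2/(1+\eta\alpha_iz_i)$. Hence $\hat s\le Q_t/(1-\delta)^3$.

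To pass from $\hat s$ to $s_t$, let
$\lambda(r)=\lambda_A+r(\lambda_B-\lambda_A)$. Then
\[
s_t-\hat s=-\int_0^1\ip{e(\lambda(r))-e(\lambda_A)}{\lambda_B-\lambda_A}\,dr.
\]
The function $r\mapsto\Delta^g(\lambda_A,\lambda(r))$ is convex and vanishes at
$0$, so it is at most $s_t$ on $[0,1]$. By \eqref{eq:einc} and \eqref{eq:theta},
\[
s_t-\hat s\le\frac{p\gamma}4\sqrt{s_t+d\gamma}
\Bigl(\norm z+\frac{\sqrt{s_t}}\gamma\Bigr)
\le\frac{3p}8(s_t+d\gamma)+\frac p8\gamma^2\norm z^2.
\]
Finally, $\gamma^2\norm z^2\le Q_t/(1-\delta)^2$ because
$\gamma^2=\eta\tau^{3/2}$. Rearranging with $p\le\delta\le1/4$ gives
$s_t\le(1+C\delta)Q_t+d\gamma$. Substituting this into \eqref{eq:almost} proves
the lemma. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Let $\phi(w)=\max\{w,\nu\}^{-2}$, and define
\[
f_{t,i}=e_{t,i}\,\phi(w_{t,i}),\qquad h_{t,i}=(u_i-q_{t,i})f_{t,i}.
\]
By \eqref{eq:point}, $|h_{t,i}|\le|f_{t,i}|\le\eps\nu^{-3/2}=\kappa$. We fix a
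coordinate and omit the index $i$ until we sum over it.

\paragraph{Step 1: the bias in one round.}
We also omit the index $t-1$, and put $r=\ell_t-c\in[-1,1]$. Then
$\E_t[c_t-c]=qr$. We claim that $|e/w-fq|\le\gamma/w$. If $w\ge\nu$, then by
\eqref{eq:par} and \eqref{eq:point},
\[
\Bigl|\frac ew-fq\Bigr|=\frac{|e(\gamma-e)|}{w^2}
\le\frac{\delta\gamma+\eps^2}w\le\frac\gamma w.
\]
If $w<\nu$, then $e/w-fq=(e/w)(1-qw/\nu^2)$. In this case $0\le qw/\nu^2\le2$
and $|e|\le\eps\sqrt\nu=\gamma$, which proves the claim.

By \eqref{eq:bias}, we thus have $\E_t[\hl_t]-\ell_t=fqr+\xi/w$ for some
$\xi\in[-8\gamma,-4\gamma]$. Multiplying by $u-q$ and using $q/w\le5/4$, we get
\begin{equation}\label{eq:oneround}
\E_t\bigl[(q_{t-1}-u)(\ell_t-\hl_t)\bigr]
\le\E_t\bigl[h_{t-1}(c_t-c_{t-1})\bigr]-\frac{4\gamma u}{w_{t-1}}+10\gamma.
\end{equation}
Since $c_0=0$ and $c_t\in[0,1]$, summation by parts gives
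\begin{equation}\label{eq:abel}
\sum_{t=1}^Lh_{t-1}(c_t-c_{t-1})
=h_{L-1}c_L-\sum_{t=1}^{L-1}(h_t-h_{t-1})c_t
\le1+\sum_{t=1}^{L-1}|h_t-h_{t-1}|.
\end{equation}

\paragraph{Step 2: the increments of $h$.}
Denote the values at times $t-1$ and $t$ by primed and unprimed letters, in the
order that makes $w\le w'$. Let $\rho=\rho_i(\lambda_t,\lambda_{t-1})$, and let
$\Delta_i^\psi$ be the $i$-th term of $\Delta^\psi(A_t,A_{t-1})$. We have
\[
f'-f=(e'-e)\phi(w')+e\bigl(\phi(w')-\phi(w)\bigr).
\]
Since $\phi(w')\le\phi(w)\le\min\{\nu^{-3/2}w^{-1/2},(\nu w)^{-1}\}$,
Lemma~\ref{lem:conc} bounds the first term in absolute value by
$\kappa\rho/\sqrt w+\kappa\gamma/w$.

For the second term, let $\chi(s)=(s-\gamma+\tau)^{1/4}$. By \eqref{eq:breg},
$\chi(w')-\chi(w)\le(\eta\Delta_i^\psi)^{1/2}$. The function $\phi$ is constant
below $\nu$. As $(s+\tau)^{3/4}s^{-2}$ is decreasing, for $s>\max\{w,\nu\}$ we
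have
\[
w\Bigl|\frac{d\phi}{ds}\Bigr|\le\frac2{s^2}
\le\frac{8(\nu+\tau)^{3/4}}{\nu^2}\,\frac{d\chi}{ds}.
\]
By \eqref{eq:par}, $\eta\sqrt\nu\le\gamma\le\nu$, and so
$\eta(\nu+\tau)^{3/2}\le2(\eta\nu^{3/2}+\gamma^2)\le4\gamma\nu$. Integrating
from $w$ to $w'$ and using $|e|\le\eps\sqrt w$, we get
\[
|e|\bigl(\phi(w)-\phi(w')\bigr)
\le\frac{8\eps(\nu+\tau)^{3/4}}{\nu^2\sqrt w}\sqrt{\eta\Delta_i^\psi}
\le\frac{16\kappa}{\sqrt w}\sqrt{\gamma\Delta_i^\psi}.
\]
With $Z_i=\kappa\bigl(\rho+16(\gamma\Delta_i^\psi)^{1/2}\bigr)$, these bounds
and $|q'-q|\le\rho$ give
\[
|f'-f|\le\frac\gamma w+\frac{Z_i}{\sqrt w}
\le\frac{2\gamma}w+\frac{Z_i^2}{4\gamma},\qquad
|q'-q|\,|f'|\le Z_i\le\gamma+\frac{Z_i^2}{4\gamma}.
\]
Now $h'-h=(u-q)(f'-f)-(q'-q)f'$ and $|u-q|\le\min\{1,u+q\}$. Therefore
\begin{equation}\label{eq:hinc}
|h_t-h_{t-1}|\le2\gamma u\Bigl(\frac1{w_{t-1}}+\frac1{w_t}\Bigr)
+4\gamma+\frac{Z_i^2}{2\gamma}.
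\end{equation}
By \eqref{eq:rho} and \eqref{eq:par},
\[
\sum_i\frac{Z_i^2}{2\gamma}
\le\kappa^2\Bigl(\frac{2\Delta^g(\lambda_t,\lambda_{t-1})}{\sigma\gamma}
+256\,\Delta^\psi(A_t,A_{t-1})\Bigr)\le\frac p2\Delta(A_t,A_{t-1}).
\]
We sum \eqref{eq:oneround} over $t$ and $i$, and insert \eqref{eq:abel} and
\eqref{eq:hinc}. The terms containing $u$ have a nonpositive sum. The
divergences $\Delta(A_t,A_{t-1})$ are the terms of $G$ with $k=0$. So the total
expectation is at most $\frac p2\E[G]+14d\gamma L+d\le\frac p2\E[G]+15\Err$.

\paragraph{Step 3: the variance.}
Again omit the index $t-1$, and write $\hl_t=\tilde\ell-6\gamma/w$ with
$\tilde\ell=c+V_t(\ell_t-c)/w$. The moment $\E_t[\tilde\ell^2]$ is a convex
function of $(\ell_t,c)\in[0,1]^2$. Its values at the four corners are
\[
0,\qquad1,\qquad q/w^2,\qquad1+q(1-2w)/w^2.
\]
Since $q\le(1+\delta)w$ and $w\le1+\gamma$, each of these is at most
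$(1+\delta+\gamma)/w$. Using $\E_t|\tilde\ell|\le3$ and $\gamma\le w$, we obtain
$\E_t[\hl_t^{\,2}]\le(1+\delta+C\gamma)/w$. Furthermore,
$(y+\tau)^{3/2}\le(y+\tau)(\sqrt y+\sqrt\tau)$ and $\gamma\le\tau$ give
\[
\frac{\eta(y+\tau)^{3/2}}{y+\gamma}
\le\eta\Bigl(\sqrt y+\sqrt\tau+\frac\tau{\sqrt\gamma}
+\frac{\tau^{3/2}}\gamma\Bigr)\le\eta\sqrt y+3\gamma.
\]
Summing over the coordinates and rounds and using \eqref{eq:sum}, we conclude
that
\[
\E\sum_{t=1}^LQ_t
\le N(1+\delta+C\gamma)\bigl(\eta(\Gamma+2d\eps)+3d\gamma\bigr)
\le\eta N\Gamma+C\Err.
\]
The last step uses $\gamma\Gamma\sqrt N\le\Err$ and the bounds stated after
\eqref{eq:par}. \qed

\section{Implementation with a linear optimization oracle}\label{app:oracle}
We use the Frank--Wolfe method, as do \citet{EMOW25}. For a $b$-smooth convex
function on a compact convex set of diameter $R$, the $k$-th iterate has
suboptimality at most $2bR^2/(k+2)$ \citep[Theorem~1]{J13}. If the method starts
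from an oracle output, each iterate is an explicit convex combination of oracle
outputs.

Equip $\prod_j\conv(S^j)$ with the norm $(\frac1n\sum_j\norm{x^j}^2)^{1/2}$. The
diameter is then at most $\sqrt{2m}$, and \eqref{eq:program} is
$\sigma$-strongly convex and $(\sigma+\gamma^{-2}/2)$-smooth. One iteration
takes $n$ oracle calls. All parameters of a phase and their inverses are bounded
by polynomials in $T$. So we can compute $y_{t-1}$ and $\lambda_{t-1}$ to
accuracy $\zeta$ in time $\mathrm{poly}(T,1/\zeta)$. Running the same method on
$\conv(\Sw_t)$ gives a distribution on $\Sw_t$ whose mean is within $2\zeta$ of
$x(\Sw_t;\lambda_{t-1})$. We draw $V_t$ from this distribution and use the
approximation of $y_{t-1}$ in \eqref{eq:est}.

These errors do not compound. In the analysis, let $A_t$ be the states that are
actually produced, and let $y_t,q_t,e_t$ be the exact quantities at these
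states. For small $\zeta$ we still have $|\hl_{t,i}|\le3/w_{t-1,i}$, since
$2+7\gamma\le23/8$. Thus Lemma~\ref{lem:merge} and the pathwise inequalities of
Appendix~\ref{app:est} are unchanged. The conditional expectations of $V_{t,i}$,
$c_{t,i}-c_{t-1,i}$, $\hl_{t,i}$ and $\hl_{t,i}^{\,2}$ change by at most
$\mathrm{poly}(T)\zeta$, and they enter the proof with polynomially bounded
coefficients. Choosing $\zeta=T^{-C}$ therefore adds at most $1$ to the regret.

\section{A lower bound for given availabilities}\label{app:lower}
We prove Theorem~\ref{thm:lower} by extending the construction with pairs of
experts in \citep{NV14} to general $m$ and $a$. Let $x$ attain $\Gamma(a,m)$,
and order the components so that $x_1\ge\dots\ge x_d$. For
$j\le\lfloor d/2\rfloor$, pair the components $2j-1$ and $2j$, and let
$b_j=x_{2j}$. Then
\[
\sum_jb_j\le m,\qquad\Gamma(a,m)\le1+2\sum_j\sqrt{b_j}.
\]
The polytope of vectors with entries in $[0,1]$ and sum at most $m$ has integral
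vertices. So there is a random set $H$ of at most $m$ pairs with
$\mathbb P[j\in H]=b_j$. In each round, draw an independent copy $H_t$. Let
$\Sw_t$ consist of the actions that use exactly one component from each pair in
$H_t$ and no others. Component $i$ is then available with probability at most
$x_i\le a_i$.

Ignore the pairs with $b_j=0$. For the others, draw independent uniform signs
$\omega_j$ and put $\mu_j=\min\{1/4,1/(8\sqrt{b_jT})\}$. The losses of component
$2j-1$ are independent Bernoulli variables with mean $1/2+\omega_j\mu_j$. All
other losses equal $1/2$. The comparator takes the better component of each
available pair, so every wrong choice in pair $j$ costs $\mu_j$ in expectation.

Consider two sign vectors that differ only in $\omega_j$. The two Bernoulli laws
have relative entropy at most $16\mu_j^2$. Under restricted feedback, pair $j$
is observed only when $j\in H_t$. By the chain rule, the laws of all the
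observations have relative entropy at most $16\mu_j^2b_jT\le1/4$. By Pinsker's
inequality, their total variation distance is less than $1/2$. Since $H_t$ is
independent of the past, the learner is wrong on pair $j$ with probability at
least $1/4$ given $j\in H_t$, on average over the signs. The average regret is
therefore at least
\[
\sum_j\frac{b_jT\mu_j}4
=\sum_j\min\Bigl\{\frac{b_jT}{16},\frac{\sqrt{b_jT}}{32}\Bigr\}
\ge\sum_j\Bigl(\frac{\sqrt{b_jT}}{32}-\frac1{256}\Bigr)
\ge\frac{\Gamma(a,m)-1}{64}\sqrt T-\frac d{512}.
\]
Some sign vector attains at least this average. \qed

\end{document}
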